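\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Diffusivity estimation without boundary conditions]{Diffusivity Estimation without Boundary Conditions: Theory and Application to Activator-Inhibitor Models Observed in a Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The diffusivity of a semilinear stochastic heat equation is estimated from $N$ Fourier modes taken on a bounded window in $\R^d$, with no knowledge of the boundary conditions or of the exterior. In this situation the spectral estimator of \cite{PFA} can converge to zero. We construct an estimator that uses neither the reaction term nor the noise covariance, and we extend the main theorem of \cite{PFA} to such windows. We assume interior regularity of the solution, noise that locally resembles $(-\Delta)^{-\gamma}\dot W$, and a smooth positive noise intensity, which may depend on the solution. For FitzHugh--Nagumo systems with $\gamma>d/4$ we obtain asymptotic normality at rate $N^{-1/2-1/d}$ for $d\le3$, and for $d=4$ if a tuning parameter is small. In \cite{PFA} this is proved for $d=1$, periodic boundary conditions and additive noise. A linear submodel shows that our asymptotic variance is optimal for the class.
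\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with estimating the diffusivity of a stochastic reaction-diffusion system of which only a part is seen. In live cell microscopy one cuts a window $\D$ out of the image of a cell and records a concentration $X(t,x)$ on $[0,T]\times\D$. Material enters and leaves through the edge of the window, so $X$ satisfies no boundary condition there. All we know is that inside $\D$
\begin{equation}\label{eq:intro}
\partial_tX=\theta\Delta X+F+\text{noise},
\end{equation}
where $\theta>0$ is the quantity of interest and both $F$ and the noise are poorly known. The leading example is the activator of a FitzHugh--Nagumo system with an unobserved inhibitor.

Pasemann, Flemming, Alonso, Beta and Stannat \cite{PFA} study \eqref{eq:intro} on a box with periodic boundary conditions, with a parametrized $F$ and with additive noise $\sigma(-\Delta)^{-\gamma}\dot W$, $\gamma>d/4$. Their main result \cite[Theorem~5]{PFA} concerns a maximum likelihood estimator built from $N$ Fourier modes. Suppose that $F$ has order less than $2-\eta$ and that the estimates of its parameters are tight. Then the error is $o_\PP(N^{-r})$ for all $r<\eta/d$ if $\eta\le1+d/2$, and it is asymptotically normal at rate $N^{-1/2-1/d}$ if $\eta>1+d/2$. For the FitzHugh--Nagumo system this gives a limit law in $d=1$ only \cite[Theorem~7]{PFA}. The same authors find numerically that the estimate decays on a section of the domain, propose mirroring the section as a remedy, and leave the dependence on the boundary as an open problem.

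We show that the failure is real. On a proper section of a torus their estimator tends to zero for every $\gamma>d/4$, already for $F=0$. After mirroring it still tends to zero if $\gamma>(d+1)/4$ (Proposition~\ref{prop:fail}). We then construct a different estimator from the same modes. Under the interior conditions of Section~\ref{sec:model}, Theorem~\ref{thm:main} improves \cite[Theorem~5]{PFA} in three ways.
\begin{enumerate}
\item No boundary condition is assumed. The window is a bounded open set, and the Laplace eigenbasis in which the data are expanded only has to obey Weyl's law.
\item The noise may be multiplicative, with a smooth positive intensity. Neither the intensity nor $\gamma$ has to be known.
\item An unknown smooth reaction term $f(t,x,X)$ enters the theorem with an exponent arbitrarily close to $2+s$ instead of $\eta<2$. Here $s=2\gamma+1-d/2$ is the H\"older regularity of $X$.
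\end{enumerate}
Whenever the central limit theorem holds, its variance involves no unknown quantity except $\theta$, and it cannot be lowered over the class (Proposition~\ref{prop:lower}). In $d\le2$ it equals the variance of the maximum likelihood estimator for the linear equation with known boundary conditions and known noise.

For a survey of inference for stochastic partial differential equations see \cite{Cia}. Efficiency of spectral estimators for diagonalizable linear equations goes back to \cite{HR}; see \cite{Lot} for two parameters. Nonlinear equations are treated in \cite{CGH,PS,PFA}. The recent work \cite{GCZ} proves asymptotic normality for an equation on an interval, under hypotheses on the information and on the closure error. These papers take the domain and its boundary conditions as known. The local approach of \cite{AR} avoids the boundary by using compactly supported test functions. At a single location with resolution $\delta$ it gives the rate $\delta$, which corresponds to $N^{-1/d}$. This was extended to semilinear equations in \cite{ACP} and to multiplicative noise in $d=1$ in \cite{JR}. Closest to our result is \cite{ATW}, where many locations give the optimal rate $\delta^{1+d/2}$ for linear equations with constant coefficients and additive white noise, with a variance that depends on the test function.

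Several ingredients of our construction are known. Tapers that flatten asymptotically remove edge effects for stationary fields \cite{DK}. Compactly supported test functions and lower order regressors are used in \cite{AR,ATW}, and weighting by the local noise level in \cite{JR}. Making an estimating equation orthogonal to nuisance directions is due to Neyman \cite{Ney}, and our linearization is an elementary form of Bony's \cite{Bon}. Our contribution is to normalize and orthogonalize at each instant, on cubes slightly larger than the shortest observed wavelength. We prove that this removes the leading effect of the reaction, of transport and of the state dependence of the noise in one step.

Section~\ref{sec:theory} contains the estimator, the main theorem and the two negative results. Section~\ref{sec:appl} treats activator-inhibitor models, and Section~\ref{sec:disc} lists what remains open. The longer proofs are in the appendix.

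\section{Diffusivity Estimation on a Window}\label{sec:theory}

\subsection{The Model and Basic Properties}\label{sec:model}

Let $\D\subset\R^d$ be nonempty, bounded and open. Let $(\Phi_k)_{k\ge1}$ be a real orthonormal basis of $L^2(\D)$ with $-\Delta\Phi_k=\lambda_k\Phi_k$ in $\D$, $0\le\lambda_1\le\lambda_2\le\dots$, and
\[
\lambda_k\sim\Lambda k^{2/d},\qquad \Lambda=4\pi^2(\omega_d|\D|)^{-2/d},
\]
where $\omega_d$ is the volume of the unit ball. Examples are the trigonometric basis of a box and the Dirichlet or Neumann basis of a Lipschitz domain. Let $P_N$ be the projection onto $\Phi_1,\dots,\Phi_N$. We observe $X^N_t=P_NX_t$ for $t\le T$, with $T$ fixed and $N\to\infty$.

We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_r$ for the norm of $H^r(\R^d)$. For $0<\delta\le1$ put $\D_\delta=\{x:\operatorname{dist}(x,\D^c)>\delta\}$ and
\[
|u|_{r,\delta}=\sup\{|\langle u,\phi\rangle|:\phi\in C_c^\infty(\D_\delta),\ \|\phi\|_{-r}\le1\}.
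\]
A family of random variables $Y_\delta\ge0$ is \emph{tempered} if almost surely $\sup_\delta\delta^cY_\delta<\infty$ for some $c$.

Let $W$ be a cylindrical Wiener process on a Hilbert space, and let $B$ be a bounded operator from that space to $L^2(\D)$. We assume that $X$ is adapted, has continuous paths in $L^2(\D)$, and satisfies
\begin{equation}\label{eq:model}
\dd\langle X_t,\phi\rangle=\big(\theta\langle X_t,\Delta\phi\rangle+\langle F_t,\phi\rangle\big)\dd t+\langle B^*(\sigma_t\phi),\dd W_t\rangle,\qquad\phi\in C_c^\infty(\D),
\end{equation}
where
\[
F_t=f_t(\cdot,X_t)+\dv\big(g_t(\cdot,X_t)\big)+G_t,\qquad\sigma_t=\varsigma_t(\cdot,X_t).
\]
The coefficients $f,g,\varsigma,G$ may be random and are progressively measurable. The functions $f_t(x,u)$, $g_t(x,u)$, $\varsigma_t(x,u)$ are smooth in $(x,u)$. Almost surely, they and each of their $(x,u)$-derivatives are bounded on $[0,T]\times\D\times[-R,R]$ for every $R$. The distribution $G_t$ collects nonlocal terms, memory and hidden components. Our conditions involve numbers $\eta>0$ and $\gamma\ge0$ with
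\[
s:=2\gamma+1-d/2>0.
\]
\begin{itemize}
\item[$(B)$] There are $C,c$ such that $\big|\|B^*\phi\|-\|\phi\|_{-2\gamma}\big|\le C\delta^{-c}\|\phi\|_{-2\gamma-1/2}$ for all $\delta$ and $\phi\in C_c^\infty(\D_\delta)$.
\item[$(S)$] $\sigma>0$. On $[0,T]\times\D_\delta$, the supremum of $1/\sigma$ and the H\"older norm of $\sigma$ for some fixed positive exponent are tempered.
\item[$(A)$] $\sup_t|X_t|_{r,\delta}$ is tempered for every $r<s$.
\item[$(G_\eta)$] $\sup_t|G_t|_{r,\delta}$ is tempered for every $r<s-2+\eta$.
\item[$(H)$] $X$ is almost surely bounded, and $\sup_t\|X_t\|_{C^r(\D_\delta)}$ is tempered for $0<r<s$.
\end{itemize}
These five conditions are the \emph{standing assumptions}, with one exception: $(H)$ is not required if $f$ and $g$ are affine in $u$ and $\varsigma$ does not depend on $u$.

\subsubsection{An Activator-Inhibitor Model}

Consider inside $\D$, in the weak sense of \eqref{eq:model}, the system
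\begin{equation}\label{eq:FN}
\begin{aligned}
\dd U_t&=\big(\theta\Delta U_t+f_t(\cdot,U_t)-k_2V_t\big)\dd t+\varsigma(U_t)B\,\dd W_t,\\
\dd V_t&=\big(D_V\Delta V_t+k_3U_t-k_4V_t\big)\dd t.
\end{aligned}
\end{equation}
Here $D_V>0$, the $k_j$ are real constants, $\varsigma:\R\to(0,\infty)$ is smooth, and $f$ is as above with deterministic bounds. The FitzHugh--Nagumo model of \cite{PFA} has constant $\varsigma$ and $f_t(u)=k_1u(u_0-u)(u-a_tu_0)$. The threshold $a_t$ may be any bounded progressively measurable process, so it may depend on the activator in the unseen part of the cell.

\begin{proposition}\label{prop:FN}
Let $(B)$ hold with $\gamma>d/4$. Let $(U,V)$ be an adapted solution of \eqref{eq:FN} that is continuous on $[0,T]\times\overline\D$ and whose initial values are restrictions of smooth functions on $\R^d$. Then $X=U$ satisfies the standing assumptions with $g=0$, $G=-k_2V$ and $\eta=4$.
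\end{proposition}

See Appendix~\ref{app:FN} for the proof.

\subsubsection{Basic Regularity Results}\label{sec:reg}

The next lemma shows that our conditions do not see the boundary conditions of the surrounding system. It uses finite propagation speed in the manner of \cite{CGT}.

\begin{lemma}\label{lem:local}
Let $\mathcal O\supset\D$ be open, and let $A\ge0$ be a self-adjoint extension of $-\Delta|_{C_c^\infty(\mathcal O)}$ in $L^2(\mathcal O)$. For every $r\in\R$ there are $C,c$ such that
\[
\big|\|(1+A)^{r/2}\phi\|-\|\phi\|_r\big|\le C\delta^{-c}\|\phi\|_{r-1/2},\qquad\phi\in C_c^\infty(\D_\delta).
\]
\end{lemma}

\begin{proof}
Let $\nu_1,\nu_2$ be the symmetrized spectral measures of $\phi$ for $\sqrt A$ and for $\sqrt{-\Delta}$ on $\R^d$. For $|t|<\delta$ the free wave $\cos(t\sqrt{-\Delta})\phi$ lies in $C_c^\infty(\D)$. It therefore solves $u''=-Au$ and equals $\cos(t\sqrt A)\phi$. Hence $\hat\nu_1=\hat\nu_2$ on $(-\delta,\delta)$. Take an even Schwartz probability density $\varphi$ with $\hat\varphi$ supported in $(-1,1)$, and put $\varphi_\delta=\delta\varphi(\delta\,\cdot)$. Then $\nu_1*\varphi_\delta=\nu_2*\varphi_\delta$. For $z_a(x)=(1+x^2)^{a/2}$, Peetre's inequality $z_a(x-y)\le Cz_a(x)z_{|a|}(y)$ gives
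\[
C^{-1}\delta^cz_a\le z_a*\varphi_\delta\le C\delta^{-c}z_a,\qquad|z_a*\varphi_\delta-z_a|\le C\delta^{-c}z_{a-1}.
\]
The first bound yields $\int z_{2r-1}\dd\nu_1\le C\delta^{-c}\int z_{2r-1}\dd\nu_2$, with new constants. The second then yields $|\int z_{2r}\dd(\nu_1-\nu_2)|\le C\delta^{-c}\|\phi\|_{r-1/2}^2$. Now use $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$.
\end{proof}

Thus $(B)$ holds for $(1+A)^{-\gamma}$ followed by restriction to $\D$. If $A$ has discrete spectrum, it also holds for $A^{-\gamma}$, set to zero on $\ker A$, because the two multipliers differ by $O((1+\lambda)^{-\gamma-1})$ on the spectrum. By duality, $|u|_{r,\delta}\le C\delta^{-c}\|(1+A)^{r/2}u\|$.

The hypotheses of \cite[Theorem~5]{PFA} bound $X_t$ and $F_t$, uniformly in time, in the periodic Sobolev spaces of order $r$ and $r-2+\eta$ for all $r<s$. They therefore imply the standing assumptions with $f=g=0$, $G=F$ and constant $\varsigma$, both on the whole box and on every window in it.

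\subsection{Statistical Inference: The General Model}

Fix a tuning parameter $\epsilon\in(0,1/4]$ and put
\[
K=\lambda_N^{1/2},\quad n=\lceil\log K\rceil,\quad\ell=K^{\epsilon-1},\quad h=T/\lceil K^{2d+5}\rceil,\quad t_i=ih.
\]
The index $i$ always ranges over $T/n\le t_i<T$. Quotients with denominator zero are set to zero, and $N$ is large.

\emph{Cubes and taper.} Let $\Q$ be the set of closed cubes of the grid $\ell\Z^d$ that lie in $\D_{1/n}$. Fix a smooth $\chi_0:\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. On $Q=\prod_k[z_k,z_k+\ell]\in\Q$ let
\[
\chi(x)=\prod_{k=1}^d\chi_0\big(K^{1-\epsilon/2}(x_k-z_k)\big)\,\chi_0\big(K^{1-\epsilon/2}(z_k+\ell-x_k)\big),
\]
and let $\chi=0$ off the cubes. Then $\chi=1$ except on a fraction $O(K^{-\epsilon/2})$ of each cube.

\emph{Frequency shells.} For $n<j<n^2$ let
\[
r_j=j/n^2,\qquad S_j=\{\xi\in(2\pi/\ell)\Z^d:\ r_j-n^{-2}\le|\xi|/K<r_j\},\qquad m_j=|S_j|,
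\]
and let $S=\bigcup_jS_j$ and $m=|S|$. The functions $e_{Q,\xi}=\ell^{-d/2}e^{\ii\xi\cdot x}1_Q$, $Q\in\Q$, $\xi\in S$, are orthonormal. Let $\cE$ be their span and $\Pi$ the projection onto it. For a function $\mm$ on $S$, the operator $\mm(\Xi)$ on $\cE$ multiplies $e_{Q,\xi}$ by $\mm(\xi)$. Define weights
\[
w_j=m_j(1-\mu r_j^{-2}),\qquad\mu=m\Big/\sum_jm_jr_j^{-2}.
\]
The shells are $K^\epsilon/(2\pi n^2)$ lattice spacings thick, so lattice points can be counted by volume. This gives $m|\Q|\sim N$, $\mu\to\mu_d:=(d-2)_+/d$, and
\begin{equation}\label{eq:weights}
\sum_jw_j=0,\qquad\sum_j|w_j|r_j^2\le2m,\qquad\sum_jw_jr_j^2=\sum_j\frac{w_j^2r_j^2}{m_j}\sim\iota m,\qquad\iota:=\frac d{d+2}-\mu_d .
\end{equation}

\emph{Normalization.} At time $t_i$, let $y_{Q,j}$ be the component of $y=\Pi(\chi X^N_{t_i})$ in the span of $\{e_{Q,\xi}:\xi\in S_j\}$. Put
\[
\psi_i^0=\sum_{Q,j}\frac{w_j\,y_{Q,j}}{\|y_{Q,j}\|^2\vee\tau_j},\qquad\tau_j=\frac{e^{-\sqrt n}}{|\Q|}\sum_Q\|y_{Q,j}\|^2.
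\]

\emph{Orthogonalization.} For multi-indices $|\beta|\le n$, let $p_\beta$ be on each cube the tensor Legendre polynomial of index $\beta$, normalized by $p_0=1$ and $\ell^{-d}\int_Qp_\beta p_{\beta'}=\delta_{\beta\beta'}$. Put
\[
R_{0,\beta}u=\Pi(\chi p_\beta u),\qquad R_{k,\beta}u=K^{-1}\Pi\big(\chi\partial_k(p_\beta u)\big),\quad1\le k\le d.
\]
Let $\psi_i$ be the projection of $\psi_i^0$ onto the orthogonal complement of all the vectors $1_QR_{k,\beta}X^N_{t_i}$.

The test function $\Psi_i=\chi\psi_i\in C_c^\infty(\D)$ is real and is determined by $X^N_{t_i}$. Our estimator is
\begin{equation}\label{eq:est}
\hat\theta^N=\frac{\sum_i\langle\Psi_i,X^N_{t_{i+1}}-X^N_{t_i}\rangle}{h\sum_i\langle\Psi_i,\Delta X^N_{t_i}\rangle}.
\end{equation}
It does not involve $f,g,G,\varsigma,B$ or $\gamma$. Its \emph{plain version} is defined with $\mu=0$ and $\psi_i=\psi_i^0$.

The role of $\eta$ is now taken by
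\[
\eta_*=\min\{\eta,\ 2+(1-2\epsilon)s,\ 1+(1-2\epsilon)s\}.
\]
The second entry is omitted if $f$ is affine in $u$ and $\varsigma$ does not depend on $u$. The third is omitted if $g$ is affine in $u$, in particular if $g=0$.

We use a version of the notation of \cite{EKY}. We write $Y\prec Z$, or $Y=O_\prec(Z)$, if for every $a>0$ the probability that $|Y|\le K^aZ$ tends to one. If $Y$ and $Z$ carry indices such as $t,i,Q,j,\beta$, the inequality is required for all of them simultaneously. Terms $o_\PP(1)$ are uniform in the same sense. The letter $M$ stands for an arbitrarily large fixed number.

\begin{proposition}\label{prop:key}
Under the standing assumptions, uniformly in $i$ and $t\in[t_i,t_{i+1}]$,
\begin{align}
\langle\Psi_i,\Delta X^N_{t_i}\rangle&=-\iota N\lambda_N(1+o_\PP(1)),\label{eq:k1}\\
\|B^*(\sigma_t\Psi_i)\|&=(2\theta\iota N\lambda_N)^{1/2}(1+o_\PP(1))+O_\prec(K^{d+2-\eta_*}),\label{eq:k2}\\
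\langle\Psi_i,F_t+\theta\Delta(X_t-X^N_{t_i})\rangle&\prec K^{d+2-\eta_*}+K^{1/2},\label{eq:k3}\\
\langle\Psi_i,X_t-X_t^N\rangle&\prec K^{-M}.\label{eq:k4}
\end{align}
If $f=g=0$ and $\varsigma$ does not depend on $u$, the same holds for the plain version with $\iota=d/(d+2)$.
\end{proposition}

This is proved in Appendix~\ref{app:key}. Put
\[
\Sigma_0=\frac{2\theta(d+2)}{Td\Lambda},\qquad\Sigma=\frac{2\theta}{T\Lambda\iota}=\Sigma_0\max\Big\{1,\frac{d^2}4\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $X$ satisfy \eqref{eq:model} and the standing assumptions.
\begin{enumerate}
\item $\hat\theta^N\to\theta$ in probability.
\item If $\eta_*\le1+d/2$, then $N^r(\hat\theta^N-\theta)\to0$ in probability for every $r<\eta_*/d$.
\item If $\eta_*>1+d/2$, then
\begin{equation}\label{eq:clt}
N^{\frac12+\frac1d}(\hat\theta^N-\theta)\xrightarrow{d}\mathcal N(0,\Sigma).
\end{equation}
\item If $f=g=0$ and $\varsigma$ does not depend on $u$, then $\eta_*=\eta$, and the plain version satisfies (1)--(3) with $\Sigma_0$ in place of $\Sigma$.
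\end{enumerate}
\end{theorem}

\begin{proof}
Let $D_N$ be the denominator in \eqref{eq:est}. By \eqref{eq:k1}, $D_N=-T\iota N\lambda_N(1+o_\PP(1))$, which is of order $K^{d+2}$. By \eqref{eq:k4} we may replace $X^N$ by $X$ in the numerator, since the number of summands is polynomial in $K$. Each $\Psi_i$ is a combination of finitely many fixed test functions, with coefficients known at time $t_i$. Hence \eqref{eq:model} applies to it on $[t_i,t_{i+1}]$, and \eqref{eq:k3} gives
\[
D_N(\hat\theta^N-\theta)=\mathcal M_N+O_\prec(K^{d+2-\eta_*}+K^{1/2}),\qquad\mathcal M_N=\sum_i\int_{t_i}^{t_{i+1}}\langle B^*(\sigma_t\Psi_i),\dd W_t\rangle.
\]
Here $\mathcal M_N$ is the terminal value of a continuous local martingale starting at zero.

Let $\eta_*>1+d/2$. The remainder is then $o_\PP(K^{1+d/2})$, and by \eqref{eq:k2} the quadratic variation is $2\theta T\iota N\lambda_N(1+o_\PP(1))$. If the terminal quadratic variations of such martingales converge in probability to one, their terminal values converge in law to $\mathcal N(0,1)$ \cite[Chapter~VIII]{JS}. Since $N\lambda_N\sim\Lambda N^{1+2/d}$, this proves (3).

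If $\eta_*\le1+d/2$, then \eqref{eq:k2} and stopping give $\mathcal M_N\prec K^{d+2-\eta_*}$. Thus $\hat\theta^N-\theta\prec K^{-\eta_*}$, which is (2). Part (1) follows from (2) and (3). The same argument proves (4).
\end{proof}

By Section~\ref{sec:reg}, part (4) gives the rates of \cite[Theorem~5]{PFA} under the regularity hypotheses of that theorem, on any window and without its assumptions on the likelihood equations. The constant $\Sigma_0$ is the variance found there for the likelihood weighting $\alpha=\gamma$.

\subsection{Statistical Inference: The Linear Model}

We use linear equations to show that $\Sigma$ cannot be lowered and that a new estimator was needed. Define $A$ by $A\Phi_k=\lambda_k\Phi_k$ and consider
\begin{equation}\label{eq:lin}
\dd X_t=(-\theta AX_t+\theta_1X_t)\dd t+(1+A)^{-\gamma}\dd W_t,\qquad X_0=0,\quad\theta>0,\ \theta_1\in\R.
\end{equation}
The solution is continuous in the domain of $A^{r/2}$ for $0\le r<s$ \cite[Chapter~5]{DPZ}. By Lemma~\ref{lem:local} it satisfies the standing assumptions with $f(u)=\theta_1u$, $g=0$, $G=0$ and any $\eta$. So \eqref{eq:clt} holds in every dimension. The next statement combines the information computation of \cite{HR,Lot} with Bahadur's argument \cite{Bah}.

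\begin{proposition}\label{prop:lower}
Let $T_N$ be estimators based on $(X_t^N)_{t\le T}$. Suppose that in \eqref{eq:lin}, for every $(\theta,\theta_1)$, $N^{1/2+1/d}(T_N-\theta)$ converges in law to $\mathcal N(0,\Sigma'(\theta,\theta_1))$ with $\Sigma'\ge0$. Then $\Sigma'\ge\Sigma$ for Lebesgue almost all $(\theta,\theta_1)$.
\end{proposition}

\begin{proof}
After scaling, the modes solve $\dd x_k=-(\theta\lambda_k-\theta_1)x_k\dd t+\dd W_k$ with independent Brownian motions $W_k$. The integral $\int_0^Tx_k^2\dd t$ has mean $\sim T/(2\theta\lambda_k)$ and variance $O(\lambda_k^{-3})$. Put $\varrho_N=N^{-1/2-1/d}$, $\vartheta=(\theta,\theta_1)$ and $z_N=\varrho_N(1,\mu_d\lambda_N)$. Note that $z_N\to0$ in every dimension. By Girsanov's theorem, the log-likelihood ratio of $\vartheta+z_N$ against $\vartheta$ is a martingale minus half its quadratic variation. The latter is
\[
\varrho_N^2\sum_{k\le N}(\lambda_k-\mu_d\lambda_N)^2\int_0^Tx_k^2\dd t\ \xrightarrow{\PP}\ \frac{T\Lambda}{2\theta}\int_0^1\frac{(u^{2/d}-\mu_d)^2}{u^{2/d}}\dd u=\frac1\Sigma.
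\]
So under $\vartheta$ the log-likelihood ratio tends in law to $\mathcal N(-1/(2\Sigma),1/\Sigma)$.

Fix $a\in(0,1)$. The bounded functions $H_N(\vartheta)=(\frac12-\PP_\vartheta(T_N>\theta-a\varrho_N))_+$ tend to zero pointwise. Hence $H_N(\cdot+z_N)\to0$ in $L^1_{\rm loc}$, and almost everywhere along a subsequence. At such a point $\vartheta$, the test $\{T_N>\theta+(1-a)\varrho_N\}$ has asymptotic power at least $1/2$ against $\vartheta+z_N$ along the subsequence. By the Neyman--Pearson lemma its limiting level satisfies
\[
\PP(\mathcal N(0,\Sigma')>1-a)\ge\PP(\mathcal N(0,\Sigma)>1).
\]
Thus $\Sigma'\ge(1-a)^2\Sigma$ almost everywhere. Let $a\to0$ along a sequence.
\end{proof}

Now let $\dd X_t=\theta\Delta X_t\dd t+(-\Delta)^{-\gamma}\dd W_t$, $X_0=0$, on the mean-zero functions on the torus $\prod_k[0,L_k']$. Let $\D=\prod_k(0,L_k)$ with $L_k\le L_k'$ and $L_1<L_1'$. Again \eqref{eq:clt} holds. With $x_k=\langle X,\Phi_k\rangle_{L^2(\D)}$, the estimator of \cite{PFA} reads
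\[
\hat\theta^{\mathrm{lin},N}=-\frac{\sum_{k\le N}\lambda_k^{1+2\alpha}\int_0^Tx_k\,\dd x_k}{\sum_{k\le N}\lambda_k^{2+2\alpha}\int_0^Tx_k^2\,\dd t},\qquad\alpha>\gamma-\frac d4-\frac12.
\]
Mirroring the window along each axis amounts to using its cosine basis.

\begin{proposition}\label{prop:fail}
For the trigonometric basis of $\D$ and $\gamma>d/4$, we have $\hat\theta^{\mathrm{lin},N}\to0$ in probability. The same holds for the cosine basis if $\gamma>(d+1)/4$.
\end{proposition}

\begin{proof}
Put $j=1$, $r=0$ in the first case. In the second put $j=2$ and fix $1/2<r<\min(1,s-1)$. As $s>1$, the Gaussian field $X$ has a continuous spatial gradient. By mollification and Green's formula, $x_k$ is a semimartingale with quadratic variation $q_kt$, where $q_k=\E\langle(-\Delta)^{-\gamma}W_1,\Phi_k\rangle^2_{L^2(\D)}$. Hence $-2\int_0^Tx_k\dd x_k=Tq_k-x_k(T)^2$.

For $u$ on the torus we have $\sum_k\lambda_k^r\langle u,\Phi_k\rangle_{L^2(\D)}^2\le C\|u\|_{H^r}^2$. For the cosine basis this follows by interpolation between the exponents $0$ and $1$. Both $(-\Delta)^{-\gamma}W_1$ and $X_T$ have second moments in $H^r$, and $r<s-1<1+2\alpha$. The numerator is therefore $O_\PP(K^{2+4\alpha-2r})$.

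Let $u(t,x_1)$ be the integral of $X_t$ over $x_k\in(0,L_k)$, $k\ge2$. Its Fourier coefficients on the circle of length $L_1'$ are uncorrelated. At a frequency $\nu\ne0$ and for $t>0$, their variance is positive and at most $C|\nu|^{-4\gamma-2}$. For positive $\omega\in(2\pi/L_1)\Z$, let $u_\omega(t)$ be the integral of $u$ over $(0,L_1)$ against $\sin\omega x_1$ if $j=1$, and against $\cos\omega x_1$ if $j=2$. Up to a fixed factor, $u_\omega$ is a mode $x_k$ with $\lambda_k=\omega^2$. Integrating by parts $j$ times, term by term, we get
\[
\E|\omega^ju_\omega(t)-J(t)|^2\le C\sum_{\nu\ne0}\frac{|\nu|^{2j-4\gamma-2}}{(1+|\omega-|\nu||)^2}\to0\qquad(\omega\to\infty).
\]
Here $J=u(\cdot,0)-u(\cdot,L_1)$ if $j=1$, and $J=\partial_1u(\cdot,L_1)-\partial_1u(\cdot,0)$ if $j=2$. Since $L_1<L_1'$, the Gaussian variable $J(t)$ is nondegenerate for $t>0$, so $\int_0^TJ^2\dd t>0$ almost surely. The modes with $K/2\le\omega<K$ bound the denominator below by $cK^{5+4\alpha-2j}(\int_0^TJ^2\dd t+o_\PP(1))$ with $c>0$. Hence $\hat\theta^{\mathrm{lin},N}=O_\PP(K^{2j-3-2r})$, and the exponent is negative.
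\end{proof}

\section{Application to Activator-Inhibitor Models}\label{sec:appl}

We return to \eqref{eq:FN}, observing only $N$ modes of the activator on the window.

\begin{theorem}\label{thm:FN}
Let $(U,V)$ be as in Proposition~\ref{prop:FN}, in particular $\gamma>d/4$. Then \eqref{eq:clt} holds in each of the following cases:
\begin{enumerate}
\item $d\le3$, for every $\epsilon\in(0,1/4]$;
\item $d=4$, for small $\epsilon$;
\item $\gamma>d/2-1$ and either $d=5$ or $k_2=0$, for small $\epsilon$.
\end{enumerate}
Here ``small'' means $(1-2\epsilon)s>d/2-1$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:FN}, $\eta_*=\min\{4,2+(1-2\epsilon)s\}$, and $4$ may be replaced by any number if $k_2=0$. We have $4>1+d/2$ for $d\le5$. As $s>1$, the inequality $(1-2\epsilon)s>d/2-1$ always holds for $d\le3$. It holds for all sufficiently small $\epsilon$ if $\gamma>d/2-1$, which is automatic for $d=4$. Now apply Theorem~\ref{thm:main}.
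\end{proof}

In the planar case, the one relevant for images of the actin cortex, this reads
\[
N(\hat\theta^N-\theta)\xrightarrow{d}\mathcal N\Big(0,\frac{\theta|\D|}{\pi T}\Big).
\]
Replacing $\theta$ by $\hat\theta^N$ in the variance gives asymptotic confidence intervals. They need only the area of the window and the length of the recording.

\section{Discussion and Further Research}\label{sec:disc}

Under the conditions of Theorem~\ref{thm:main}(3), ignorance of the boundary conditions and of the noise costs nothing in asymptotic variance, compared with the linear model \eqref{eq:lin}. An unknown smooth reaction costs as much as the single unknown coefficient $\theta_1$: nothing for $d\le2$, and the factor $d^2/4$ for $d\ge3$. Proposition~\ref{prop:lower} concerns estimators that work for a class containing \eqref{eq:lin}. It does not rule out better estimators for an individual model.

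We do not know whether the exponents $2+s$ and $1+s$ are sharp. White noise in $d=2$, which is used in the simulations of \cite{PFA}, has $s=0$ and is covered neither by their theory nor by ours. Finally, the time step and the logarithmic tuning sequences were chosen to keep the proofs short, and we make no claim about performance at moderate $N$.

\appendix

\section{Additional Proofs}

\subsection{Proof of Proposition \ref{prop:FN}}\label{app:FN}

Restrict to the event that the initial values have $C^{\lceil s\rceil+3}$ norm less than $R$ on a ball containing $\overline\D$. Stop at the first time $\tau\le T$ at which $|U|\vee|V|$ reaches $R$. It suffices to prove the bounds up to time $\tau$ for each $R$. Say that $(H_r)$ holds if for every $p$ there are $C,c$ with
\[
\E\sup_{t\le\tau}\|(U_t,V_t)\|^p_{C^r(\D_\delta)}\le C\delta^{-c}.
\]
Summation over dyadic $\delta$ shows that such a bound implies temperedness. Clearly $(H_0)$ holds.

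Assume $(H_r)$. Take $\zeta\in C_c^\infty(\D_{\delta/2})$ with $\zeta=1$ on $\D_\delta$ and $|\partial^\nu\zeta|\le C_\nu\delta^{-|\nu|}$. On $\R^d$,
\[
\dd(\zeta U)=\big(\theta\Delta(\zeta U)+\zeta F-2\theta\dv(U\nabla\zeta)+\theta U\Delta\zeta\big)\dd t+\zeta\sigma B\,\dd W.
\]
We apply Duhamel's formula. The forcing is bounded in $B^{r-1}_{\infty,\infty}$, with moments polynomial in $1/\delta$. The Littlewood--Paley blocks $\Delta_j$ satisfy
\[
\|\Delta_je^{\theta t\Delta}u\|_\infty\le Ce^{-c'4^jt}\|\Delta_ju\|_\infty,\qquad t\le T,
\]
see \cite[Lemma~2.4]{BCD}. So the forcing contributes a term in $C^a_tC^{r'}_x$ whenever $0<a<1/2$ and $r'+2a<r+1$.

Let $Y$ be the stochastic convolution, with the integrand set to zero after $\tau$. Take $0\le q\le r$ with $q<s-1$, so that $H^{2\gamma}(\R^d)\subset C^q$. By $(B)$ and duality, the integrand of $\Delta_jY_t(x)$ at time $t'$ has norm at most
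\[
C\delta^{-c}\sup_{\|u\|_{2\gamma}\le1}\big|\Delta_je^{\theta(t-t')\Delta}(\zeta\sigma_{t'}u)(x)\big|\le C\delta^{-c}2^{-jq}e^{-c'4^j(t-t')}\|\zeta\sigma_{t'}\|_{C^q}.
\]
The Burkholder--Davis--Gundy inequality gives $\|\Delta_jY_t(x)\|_{L^p(\Omega)}\le C\delta^{-c}2^{-j(q+1)}$. In the same way each spatial derivative costs a factor $2^j$, and an increment between $(t,x)$ and $(\tilde t,\tilde x)$ gains a factor $1\wedge2^j(|x-\tilde x|+|t-\tilde t|^{1/2})$. Kolmogorov's criterion and summation over $j$ bound $Y$ in $C_t^aC_x^{r'}$ on the ball for $r'+2a<q+1$, with moments polynomial in $1/\delta$.

The equation for $V$ is treated in the same way and has no noise. Thus $(H_r)$ implies $(H_{r'})$ for $r'<\min(r+1,s)$. Finitely many steps give $(H)$ and $(A)$. They also give a tempered space-time H\"older bound for $U$, and hence $(S)$. Further steps for $V$ alone lead from $C^r$ to $C^{r'}$ for $r'<\min(r+1,s+2)$. This gives $(G_4)$. \qed

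\subsection{Proof of Proposition \ref{prop:key}}\label{app:key}

The proof consists of five lemmas and a final computation. The letter $\rho$ denotes a positive exponent that is independent of $N$ and may decrease from line to line. Norms and inner products of $L^2(Q)$ carry the subscript $Q$. We use the following facts freely.
\begin{itemize}
\item $K/n\le|\xi|\le(1-n^{-2})K$ on $S$, $\dim\cE=O(K^d)$, and $4\gamma=2s-2+d$.
\item $n\prec1$, $e^{\sqrt n}\prec1$, and a tempered family at $\delta=1/n$ or $\delta=1/(2n)$ is $\prec1$.
\item Suppose that polynomially many continuous Hilbert-valued local martingales, starting at zero, have quadratic variation $\prec z^2$ with $z$ deterministic. Then their maximal norms are $\prec z$. Indeed, stop when the variation reaches $K^az^2$, apply the Burkholder--Davis--Gundy inequality with a high moment, and take a union bound.
\end{itemize}

Put $\kappa=\min\{\epsilon/2,1/(2s)\}$ and $\ell_0=K^{\kappa-1}$. An \emph{amplitude} is a smooth, possibly random or complex function $b$, compactly supported in the union of the open cubes, with $\|\partial^\nu b\|_\infty\prec\ell_0^{-|\nu|}$ for every $\nu$. A \emph{cubewise polynomial} is a function that is a polynomial of degree at most $n$ on each cube. The taper $\chi$ is an amplitude. If $b$ is an amplitude, then so is $\ell_0\partial_kb$. By Markov's inequality for polynomials, so is $bq$ for every cubewise polynomial with $\|q\|_\infty\prec1$, for instance $q=p_\beta$.

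\begin{lemma}\label{lem:wave}
Let $b$ be an amplitude and $r\in\R$. Uniformly in $\psi\in\cE$ and $u$:
\begin{enumerate}
\item $\|(1-\Delta)^{r/2}(b\psi)-b|\Xi|^r\psi\|\prec K^{r-\kappa}\|\psi\|$;
\item $\|b\psi\|_r\prec K^r\|\psi\|$ and $\|\Pi(bu)\|\prec K^{-r}|u|_{r,1/n}$;
\item $\|\Pi(b(u-P_Nu))\|\prec K^{-M}\|u\|$ and $\|\Pi b\|\prec K^{-M}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $z(\xi)=(1+|\xi|^2)^{r/2}$. In Fourier variables, expand $z(\xi+\zeta)$ around $\xi$ to order $J$:
\[
(1-\Delta)^{r/2}(be_{Q,\xi})=\sum_{|\nu|<J}\frac{\partial^\nu z(\xi)}{\nu!}\big((-\ii\partial)^\nu b\big)e_{Q,\xi}+\text{remainder}.
\]
For $|\zeta|\le|\xi|/2$ the Taylor remainder is $O(|\xi|^{r-J}|\zeta|^J)$, which contributes $O_\prec(K^{r-\kappa J})$ in $L^2$. For $|\zeta|>|\xi|/2$ it is bounded by a power of $|\zeta|$. This region contributes $O_\prec(K^{-M})$, because $\||\zeta|^{J'}\widehat{b1_Q}\|\prec\ell^{d/2}\ell_0^{-J'}$ for every integer $J'\ge0$. For large $J$ the remainders are negligible even after summation over the $O(K^d)$ basis vectors. Applied to $\psi$, the term of index $\nu$ is a multiple of $\partial^\nu b\cdot(\partial^\nu z)(\Xi)\psi$, of norm $\prec K^{r-\kappa|\nu|}\|\psi\|$. Finally, $z(\xi)=|\xi|^r+O(|\xi|^{r-2})$.

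(2) follows from (1) and duality.

(3) Let $\phi=be_{Q,\xi}$, which lies in $C_c^\infty(\D)$. Then
\[
(|\xi|^2-\lambda_k)^J\langle\phi,\Phi_k\rangle=\langle(\Delta+|\xi|^2)^J\phi,\Phi_k\rangle,\qquad\|(\Delta+|\xi|^2)^J\phi\|\prec K^{(2-\kappa)J}.
\]
For $k>N$ we have $\lambda_k-|\xi|^2\ge K^2/n^2$, so $\|\phi-P_N\phi\|\prec K^{-\kappa J}$. Integration by parts gives $\langle b,e_{Q,\xi}\rangle\prec K^{-\kappa J}$. Take $J$ large and sum over $Q$ and $\xi$.
\end{proof}

Condition $(B)$ extends by density to complex $\phi\in L^2$ supported in the cubes. With Lemma~\ref{lem:wave} it gives
\begin{equation}\label{eq:B}
\|B^*\phi\|\prec\|\phi\|_{-2\gamma},\qquad\big|\|B^*(b\psi)\|-\|b|\Xi|^{-2\gamma}\psi\|\big|\prec K^{-2\gamma-\kappa}\|\psi\|.
\end{equation}
Since amplitudes vanish near the faces of the cubes,
\begin{equation}\label{eq:comm}
\Pi(b\,\partial_ku)=\ii\Xi_k\Pi(bu)-\Pi(u\,\partial_kb).
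\end{equation}
Let $\mathcal B$ be the family of amplitudes $\ell_0^{|\nu|}(\partial^\nu\chi)p_\beta$ with $|\nu|\le2$ and $|\beta|\le n$. Put $[u]=\max_{b\in\mathcal B}\|\Pi(bu)\|$. With $\mm_0=1$ and $\mm_k(\xi)=\ii\xi_k/K$, \eqref{eq:comm} implies
\begin{equation}\label{eq:R}
\|R_{k,\beta}u-\mm_k(\Xi)\Pi(\chi p_\beta u)\|+K^{-2}\big\|\Pi(\chi\Delta u)+|\Xi|^2\Pi(\chi u)\big\|\le CK^{-\kappa}[u].
\end{equation}
By $(A)$ and Lemma~\ref{lem:wave}, $\|\Pi(bX_t)\|\prec K^{-s}$ for every amplitude, and
\begin{equation}\label{eq:size}
[X_t]\prec K^{-s},\qquad[X_t-X^N_t]\prec K^{-M}.
\end{equation}

\begin{lemma}\label{lem:lin}
Let $\varphi$ be $f$, $\varsigma$ or a component of $g$. There are cubewise polynomials $\pi,q_0,q_1$, with degree bounded independently of $N$ and supremum $\prec1$, such that on the cubes
\[
\varphi_t(\cdot,X_t)=q_0+q_1(X_t-\pi)+E.
\]
\begin{enumerate}
\item Under $(H)$ we can achieve $|X_t-\pi|\prec\ell^s$ and $|E|\prec\ell^{2s}$.
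\item If $\varphi$ is affine in $u$, we can achieve $\pi=0$ and $\|E\|\prec K^{-M}$. If it does not depend on $u$, we can also achieve $q_1=0$ and $|E|\prec K^{-M}$.
\end{enumerate}
Moreover, $\|\Pi(bF_t)\|\prec K^{2-s-\rho}$ for every amplitude $b$.
\end{lemma}

\begin{proof}
For (1), let $\pi$ be the Taylor polynomial of $X_t$ of degree $\lceil s\rceil-1$ at the centre of each cube. By $(H)$, $|X_t-\pi|\prec\ell^s$, all derivatives of $\pi$ are $\prec1$, and $|\pi|\le\sup|X|+1$ with probability tending to one. Hence
\[
\varphi_t(x,X_t)=\varphi_t(x,\pi)+\partial_u\varphi_t(x,\pi)(X_t-\pi)+O_\prec(\ell^{2s}).
\]
Each derivative of $x\mapsto\varphi_t(x,\pi(x))$ and of $x\mapsto\partial_u\varphi_t(x,\pi(x))$ is $\prec1$. Let $q_0,q_1$ be their Taylor polynomials of degree $\lceil2s\rceil$. For (2), expand $\varphi_t(\cdot,0)$ and $\partial_u\varphi_t(\cdot,0)$ to a high fixed order.

As $\ell^{2s}\le K^{-s}$, Lemma~\ref{lem:wave} gives $\|\Pi(b\varphi_t(\cdot,X_t))\|\prec K^{-s}$ in both cases. With \eqref{eq:comm} and $(G_\eta)$ we get $\|\Pi(bF_t)\|\prec K^{1-s}+K^{2-s-\eta}$.
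\end{proof}

We next compare the data with a Gaussian field. This is a local form of the splitting argument of \cite{CGH,PS}. From now on the index $i$ is often suppressed. Let $\bar\sigma$ be constant on each cube $Q$, equal to the value $\bar\sigma_Q$ of $\sigma_{t_i-1/K}$ at its centre. Put
\[
Z_\beta=\int_{t_i-1/K}^{t_i}e^{-\theta(t_i-t)|\Xi|^2}\,\Pi(\chi p_\beta B\,\dd W_t).
\]

\begin{lemma}\label{lem:gauss}
We have $\|\Pi(\chi p_\beta X_{t_i})-\bar\sigma Z_\beta\|\prec K^{-s-\rho}$. For $t\in[t_i,t_{i+1}]$ we have $[X_t-X^N_{t_i}]\prec K^{-s-d-3/2}$.
\end{lemma}

\begin{proof}
Let $b\in\mathcal B$. We first prove, for $|t-t_i|\le1/K$, the Hilbert--Schmidt bounds
\begin{equation}\label{eq:HS}
\|\Pi b(\sigma_t-\bar\sigma)B\|_{\rm HS}\prec K^{1-s-\rho},\qquad\|\Pi b\sigma_tB\|_{\rm HS}\prec K^{1-s}.
\end{equation}
Let $\tilde\sigma$ be the mollification of $\sigma_t$ at scale $\ell_0$, by a smooth kernel on the unit ball with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Near each cube the $C^r$ norm of $\sigma_t$ is $\prec1$ for all $r<s$. Hence $|\sigma_t-\tilde\sigma|\prec\ell_0^s$ on the cubes.

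By $(S)$, $|\sigma_t-\bar\sigma_Q|\prec K^{-\rho}$ within distance $\ell$ of $Q$. Putting derivatives on the kernel, we see that $K^\rho(\tilde\sigma-\bar\sigma)b$ is an amplitude. By \eqref{eq:B},
\[
\sum_{Q,\xi}\|B^*((\tilde\sigma-\bar\sigma)be_{Q,\xi})\|^2\prec K^{d-4\gamma-2\rho}=K^{2-2s-2\rho}.
\]
For $u=(\sigma_t-\tilde\sigma)b$, split the integral defining the $H^{-2\gamma}$ norm at $|\zeta|=K$. Bessel's inequality on the inner part and Plancherel's identity on the outer part give
\[
\sum_{Q,\xi}\|ue_{Q,\xi}\|_{-2\gamma}^2\le C\|u\|^2\int_{|\zeta|\le K}\frac{\dd\zeta}{(1+|\zeta|^2)^{2\gamma}}+CK^{d-4\gamma}\|u\|_\infty^2\prec\ell_0^{2s}(1+K^{2-2s}).
\]
Since $\ell_0^{2s}\le\min(K^{1-2s},K^{-s})$, the first bound in \eqref{eq:HS} follows. The second follows because $\bar\sigma b$ is an amplitude.

By \eqref{eq:model}, \eqref{eq:comm} and Lemma~\ref{lem:lin}, $Y_t=\Pi(bX_t)$ solves
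\[
\dd Y_t=(-\theta|\Xi|^2Y_t+H_t)\dd t+\Pi(b\sigma_tB\,\dd W_t),\qquad\|H_t\|\prec K^{2-s-\rho}.
\]
Take $b=\chi p_\beta$ and vary constants on $[t_i-1/K,t_i]$. The initial value is damped by $e^{-\theta K/n^2}$, and $H$ contributes $O_\prec(K^{-s-\rho})$. The function $\bar\sigma$ is known at the start of the interval and commutes with $\Pi$ and $|\Xi|$. So the stochastic integral differs from $\bar\sigma Z_\beta$ by the terminal value of a local martingale, whose quadratic variation is $\prec K^{-2s-2\rho}$ by \eqref{eq:HS}. This proves the first claim.

The same equation gives $\|Y_t-Y_{t_i}\|\prec hK^{2-s}+h^{1/2}K^{1-s}$ on $[t_i,t_{i+1}]$ for all $b\in\mathcal B$. With \eqref{eq:size}, this proves the second claim.
\end{proof}

The natural size of $Z_\beta$ on one cube is $v=K^{-s}\ell^{d/2}$. Note that $v^2$ is of order $mK^{-4\gamma-2}$.

\begin{lemma}\label{lem:forms}
Uniformly over any polynomially large family of deterministic functions $\mm$ on $S$ with $|\mm|\le1$,
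\begin{gather*}
\langle\mm(\Xi)Z_\beta,Z_{\beta'}\rangle_Q=\frac{\delta_{\beta\beta'}}{2\theta}\sum_{\xi\in S}\mm(\xi)|\xi|^{-4\gamma-2}+O_\prec(K^{-\rho}v^2),\\
\|(1-\chi)\mm(\Xi)Z_0\|_Q\prec K^{-\rho}v.
\end{gather*}
\end{lemma}

\begin{proof}
By It\^o's isometry and \eqref{eq:B},
\begin{equation}\label{eq:cov}
\E|\langle Z_\beta,\psi\rangle|^2\prec K^{-4\gamma-2}\|\psi\|^2,\qquad\psi\in\cE.
\end{equation}
Polarization in \eqref{eq:B} gives
\[
\langle B^*(\chi p_\beta e_{Q,\xi}),B^*(\chi p_{\beta'}e_{Q,\xi})\rangle=|\xi|^{-4\gamma}\ell^{-d}\int_Q\chi^2p_\beta p_{\beta'}+O_\prec(K^{-4\gamma-\kappa}).
\]
Here $\ell^{-d}\int_Q\chi^2p_\beta p_{\beta'}=\delta_{\beta\beta'}+O_\prec(K^{-\epsilon/2})$. Multiply by $\int_0^{1/K}e^{-2\theta t|\xi|^2}\dd t$ and by $\mm(\xi)$, and sum over $\xi$. This proves the first formula for the expectation.

The left side is a bounded quadratic form in a Gaussian vector of dimension $2m$. By \eqref{eq:cov} its standard deviation is $\prec m^{1/2}K^{-4\gamma-2}$, which is of order $K^{-\epsilon d/2}v^2$. All moments of a centred Gaussian quadratic form are comparable, so a union bound proves the first formula.

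Again by \eqref{eq:cov}, $\E|\mm(\Xi)Z_0(x)|^2\prec v^2\ell^{-d}$ for $x$ in the open cube. Integrating over $\{\chi\ne1\}\cap Q$ gives $\E\|(1-\chi)\mm(\Xi)Z_0\|_Q^2\prec K^{-\epsilon/2}v^2$. Conclude as before.
\end{proof}

\begin{lemma}\label{lem:instr}
For each $i$ there is a random set of \emph{good} cubes, of cardinality $|\Q|(1+o_\PP(1))$, on which
\begin{equation}\label{eq:good}
\|y_{Q,j}\|^2=\frac{\bar\sigma_Q^2m_j}{2\theta(Kr_j)^{4\gamma+2}}(1+o_\PP(1)),\qquad\|(1-\chi)|\Xi|^{-2\gamma}y_{Q,j}\|\prec K^{-2\gamma-\rho}v.
\end{equation}
With $\psi^*=\sum_{Q\ \mathrm{good}}\sum_jw_jy_{Q,j}/\|y_{Q,j}\|^2$, we have
\[
\|\psi\|\prec K^{d+s},\qquad\|\psi-\psi^*\|\prec K^{d+s-\rho}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:R}, \eqref{eq:size} and Lemma~\ref{lem:gauss}, there is $\rho_0>0$ such that
\begin{equation}\label{eq:total}
\sum_Q\sum_{k,\beta}\|R_{k,\beta}X^N_{t_i}-\bar\sigma\mm_k(\Xi)Z_\beta\|_Q^2\prec K^{-2s-2\rho_0}.
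\end{equation}
Call $Q$ good if its inner sum is at most $K^{-\rho_0}v^2$. The number of other cubes is $\prec K^{-\rho_0}\ell^{-d}$. Since $y=R_{0,0}X^N_{t_i}$ and $|\xi|=Kr_j(1+O(1/n))$ on $S_j$, Lemma~\ref{lem:forms} gives \eqref{eq:good}. In particular $v\prec\|y_{Q,j}\|\prec v$ on good cubes.

Lemma~\ref{lem:forms} holds on all cubes. With \eqref{eq:total} and the triangle inequality it shows that the first formula in \eqref{eq:good} remains true when both sides are averaged over all $Q$. By $(S)$, $\max\bar\sigma/\min\bar\sigma$ grows at most like a power of $n$. Hence $v^2\prec\tau_j$, and with probability tending to one $\tau_j<\|y_{Q,j}\|^2$ on all good cubes. So $\psi^0=\psi^*$ on good cubes. The orthogonalization acts cube by cube and $|w_j|\le n^2m$, so on every cube
\begin{equation}\label{eq:all}
\|\psi\|_Q\le\|\psi^0\|_Q\le\sum_j|w_j|\tau_j^{-1/2}\prec m/v.
\end{equation}

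Let $Q$ be good. Each shell is invariant under reflections and permutations of the coordinates. By Lemma~\ref{lem:forms}, the Gram matrix of the vectors $1_QR_{k,\beta}X^N_{t_i}$ is therefore diagonal up to entries $O_\prec(K^{-\rho}v^2)$, and the reciprocals of its diagonal entries are $\prec v^{-2}$. It has $O(n^d)$ rows, so its inverse has norm $\prec v^{-2}$.

For the same reason, $\langle y_{Q,j},R_{k,\beta}X^N_{t_i}\rangle\prec K^{-\rho}v^2$ if $(k,\beta)\ne(0,0)$. In that case $\langle\psi^0,R_{k,\beta}X^N_{t_i}\rangle_Q\prec K^{-\rho}m$. For $(k,\beta)=(0,0)$ this product equals $\sum_jw_j=0$. Consequently $\|\psi-\psi^0\|_Q\prec K^{-\rho}m/v$ on good cubes. For the plain version this bound is trivial.

Now sum the squares over $Q$, using \eqref{eq:all} on the remaining cubes. The claims follow because $m\ell^{-d/2}/v$ is of order $K^{d+s}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
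Estimate \eqref{eq:k4} follows from \eqref{eq:size} and $\|\psi\|\prec K^{d+s}$.

\emph{The denominator.} By \eqref{eq:R}, \eqref{eq:size} and Lemma~\ref{lem:instr},
\[
\langle\Psi,\Delta X^N_{t_i}\rangle=-\langle\psi^*,|\Xi|^2y\rangle+O_\prec(K^{d+2-\rho}).
\]
The main term is $-K^2\sum_{Q\ \mathrm{good}}\sum_jw_jr_j^2(1+O(1/n))$. So \eqref{eq:weights} gives \eqref{eq:k1}.

\emph{The drift.} Let $q$ be a cubewise polynomial and $|\nu|\le1$. By construction $\langle\Psi,\partial^\nu(qX^N_{t_i})\rangle=0$. On each cube the coefficients of $q$ in the basis $(p_\beta)$ are at most $\|q\|_\infty$. Hence \eqref{eq:R}, Lemma~\ref{lem:gauss} and Lemma~\ref{lem:wave}(3) give, uniformly in $q$,
\begin{equation}\label{eq:orth}
\langle\Psi,\partial^\nu(qX_t)\rangle\prec K^{|\nu|-3/2}\|q\|_\infty,\qquad\langle\Psi,\partial^\nu q\rangle\prec K^{-M}\|q\|_\infty.
\end{equation}
Apply Lemma~\ref{lem:lin} to $f$ with $\nu=0$, and to the components of $g$ with $|\nu|=1$. By \eqref{eq:orth},
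\[
\langle\Psi,\partial^\nu(\varphi_t(\cdot,X_t))\rangle\prec K^{-1/2}+\|\partial^\nu\Psi\|\,\|E\|\prec K^{-1/2}+K^{d+s+|\nu|}\|E\|.
\]
The last term is negligible if $\varphi$ is affine. Otherwise it is
\[
\prec K^{d+s+|\nu|}\ell^{2s}=K^{d+|\nu|-(1-2\epsilon)s}\le K^{d+2-\eta_*}.
\]
Next, $(G_\eta)$ and Lemma~\ref{lem:wave}(2) give $\langle\Psi,G_t\rangle\prec K^{d+2-\eta}$. Finally, \eqref{eq:R} and Lemma~\ref{lem:gauss} give
\[
\langle\Psi,\Delta(X_t-X^N_{t_i})\rangle\prec K^{d+s+2}[X_t-X^N_{t_i}]\prec K^{1/2}.
\]
This proves \eqref{eq:k3}.

\emph{The noise with frozen intensity.} Note that $d+s-2\gamma=1+d/2$. Apply \eqref{eq:B}, replace $\psi$ by $\psi^*$, and remove $\chi$ by the second part of \eqref{eq:good}. We obtain
\[
\|B^*(\bar\sigma\Psi)\|=\|\bar\sigma|\Xi|^{-2\gamma}\psi^*\|+O_\prec(K^{1+d/2-\rho}).
\]
By the first part of \eqref{eq:good} and by \eqref{eq:weights},
\[
\|\bar\sigma|\Xi|^{-2\gamma}\psi^*\|^2=\sum_{Q\ \mathrm{good}}\sum_j\frac{\bar\sigma_Q^2w_j^2(1+O(1/n))}{(Kr_j)^{4\gamma}\|y_{Q,j}\|^2}=2\theta\iota N\lambda_N(1+o_\PP(1)).
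\]
Both $\bar\sigma$ and $\gamma$ have cancelled.

\emph{Unfreezing the intensity.} By \eqref{eq:B}, it remains to show
\begin{equation}\label{eq:last}
\|(\sigma_t-\bar\sigma)\Psi\|_{-2\gamma}\prec K^{1+d/2-\rho}+K^{d+2-\eta_*}.
\end{equation}
By Lemma~\ref{lem:lin}, $\sigma_t-\bar\sigma=(q_0-\bar\sigma)+q_1(X_t-\pi)+E$. That lemma and $(S)$ give $|q_0-\bar\sigma|\prec K^{-\rho}$. So $K^\rho(q_0-\bar\sigma)\chi$ is an amplitude, and the first summand contributes $O_\prec(K^{1+d/2-\rho})$. If $\varsigma$ does not depend on $u$, then $q_1=0$ and $E$ is negligible, and we are done.

Otherwise $(H)$ holds and $\ell^{2s}K^{d+s}\le K^{d+2-\eta_*}$, which takes care of $E\Psi$. Test the middle summand against $u$ with $\|u\|_{2\gamma}\le1$. On each cube, let $u_1$ be the $L^2$ projection of $u$ onto the polynomials of degree at most $\lceil2\gamma\rceil$. Then $\|u_1\|_\infty\le C\ell^{-d/2}\le CK^{d/2}$. By the Bramble--Hilbert lemma and interpolation, $u-u_1$ has $L^2$ norm at most $C\ell^{2\gamma}$ on the union of the cubes. Applying \eqref{eq:orth} to $u_1q_1$ and to $u_1q_1\pi$, we get
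\[
\langle u,q_1(X_t-\pi)\Psi\rangle\prec K^{d/2-3/2}+\ell^{2\gamma+s}K^{d+s}.
\]
For $d\ge2$ we have $2\gamma\ge s$, so the last term is at most $K^{d+2-\eta_*}$. For $d=1$ we have $\ell^{2\gamma+s}\le K^{-\frac34(4\gamma+1/2)}\le K^{-2\gamma-3/8}$, so it is at most $K^{1+d/2-3/8}$. This proves \eqref{eq:last}, and hence \eqref{eq:k2}.

If $f=g=0$ and $\varsigma$ does not depend on $u$, then \eqref{eq:orth} is never used. The argument then applies to the plain version, for which all relations in \eqref{eq:weights} except the first hold with $\iota=d/(d+2)$.
\end{proof}

\end{document}
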